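# A Global Slope Inequality for the Fisher Information and the Regularity of its Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

On the flat torus of any dimension $d$, we compute the Wasserstein slope of the Fisher information $F$. We prove that $F(\rho)-F(\mu)\le C_d\,|\partial F|(\rho)\,W_2(\rho,\mu)$, although $F$ is not geodesically convex, and that the slope is a lower semi-continuous strong upper gradient. Every datum of finite Fisher information, with or without vacuum, is the starting point of exactly one curve of maximal slope. This curve solves the Derrida-Lebowitz-Speer-Spohn (DLSS) equation, satisfies the energy identity, and is the strong limit of the JKO scheme. The time derivative and the fourth space derivatives of its square root are bounded in $L^2$ by $C_d/t$.

*Keywords:* DLSS equation, Fisher information, Wasserstein distance, metric slope, curves of maximal slope, JKO scheme.

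*2020 Mathematics Subject Classification:* 49Q22, 35K30, 35B65.

## 1. Introduction

The fourth order equation

$$\partial_t\rho+\operatorname{div}\Big(\rho\nabla\frac{\Delta\sqrt\rho}{\sqrt\rho}\Big)=0\tag{1}$$

was derived in [7] for the fluctuations of an interface, and it is the principal part of the quantum drift diffusion model. Its analysis goes back to [2]. The main difficulty is the vacuum $\{\rho=0\}$, where the equation is singular and where weak solutions lose uniqueness [12].

Gianazza, Savaré and Toscani [10] constructed weak solutions of (1) as subsequential limits of the JKO scheme [11] for the Fisher information,

$$\rho_k=\operatorname*{argmin}_{\rho}\Big\{\frac1{2\tau}W_2^2(\rho,\rho_{k-1})+F(\rho)\Big\},\qquad F(\rho)=\int|\nabla\sqrt\rho|^2,\tag{2}$$

see also [16]. In the metric theory [1], a gradient flow is a *curve of maximal slope*. This is a locally absolutely continuous curve with $F(\rho(0))<+\infty$ and

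$$F(\rho(t))+\frac12\int_0^t\Big(|\dot\rho|^2+|\partial F|^2(\rho)\Big)\le F(\rho(0))\quad\text{for all }t\ge0,\tag{3}$$

where $|\dot\rho|$ is the metric speed and $|\partial F|$ the metric slope. For a geodesically convex energy, the slope is lower semi-continuous and controls the energy along every curve, and (3) is an equality. These facts are the basis of the theory. But $F$ is not geodesically convex [4], and to our knowledge none of them was known for $F$. Nor was it known whether (3) determines the curve.

We settle these questions on the flat torus $\mathbb T^d$, for every $d\ge1$. Throughout, $C$ denotes constants depending only on $d$. We first show that the squared slope is comparable to a functional which is convex in the ordinary sense:

$$C^{-1}G\le|\partial F|^2\le CG,\qquad G(\rho):=\int\frac{|\nabla\rho|^6}{\rho^5}+\frac{|D^2\rho|^3}{\rho^2}+\frac{|D^3\rho|^2}{\rho}.\tag{4}$$

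Where it is finite, the slope is given by the expected formula. Our central result is that, for every $\rho$ of finite slope and every probability measure $\mu$,

$$F(\rho)-F(\mu)\le C\,|\partial F|(\rho)\,W_2(\rho,\mu).\tag{5}$$

With $C=1$, this is what geodesic convexity would give; for the entropy it is the HWI inequality of Otto and Villani [19].

We then prove that each datum of finite Fisher information generates a unique curve of maximal slope, that equality holds in (3), and that the scheme (2) converges strongly to this curve. Finally, we obtain the regularizing effect

$$\|\partial_t\sqrt\rho\|_{L^2}+\|D^4\sqrt\rho\|_{L^2}+\Big\|\frac{(\Delta\sqrt\rho)^2}{\sqrt\rho}\Big\|_{L^2}\le\frac Ct,\tag{6}$$

whose right-hand side does not depend on the datum.

The starting point is a theorem of Carlier, Benamou and Matthes [3]: one step of (2) produces a strictly positive density of class $W^{3,r}$ for all $r<\infty$, whatever the datum. Since the slope is determined by these steps, it can be studied through classical computations even at densities with vacuum. The main new ingredient is Lemma 3.3. It says that a Wasserstein geodesic from $\rho$ to a regular density stays below a multiple of $\rho$, once a mass of order $W_2^{3/2}$ has been discarded. This is exactly what is needed to pass from the ordinary convexity of $F$ to (5).

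Let us compare with the closest earlier results. In dimension one, third order estimates from the dissipation of $F$ were found by Jüngel and Violet [14]. The formal contractivity of (1) in the Hellinger distance goes back to Jüngel and Pinnau [13]. Fischer [9] used it to prove uniqueness for $d\le3$ among weak solutions with $\rho^{1/2},\rho^{1/4}\in L^2_{\rm loc}(H^2)$.

Recently, Matthes, Savaré and Schlichting [17] constructed a Hellinger contraction semigroup on bounded convex domains of any dimension. Its trajectories are the supersolutions of constant mass of the equation for $\sqrt\rho$. They are shown to be Lipschitz in time when the datum lies in the domain of the generator, and their identification with limits of (2) is left open for $d\ge4$. The last step of our uniqueness proof is the convexity argument of [17]. What has to be added is that (3) forces the equation for $\sqrt\rho$ to hold across the vacuum, which also answers the periodic counterpart of that question. We do not treat domains with boundary, and we do not prove that solutions are strictly positive.

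Section 2 collects notation and known facts. The slope is studied in Section 3. Section 4 deals with the energy identity, uniqueness and the convergence of (2), and Section 5 with (6).

## 2. Setting and preliminaries

**Spaces.** Let $\mathscr P$ be the set of probability measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. It is compact for $W_2$, which metrizes weak convergence. Measures are identified with their densities when these exist. Integrals are over $\mathbb T^d$ unless otherwise indicated, and $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$. We write $\eta_\varepsilon>0$ for the periodic heat kernel.

**Wasserstein metric.** A weakly continuous curve in $\mathscr P$ is absolutely continuous if and only if it solves $\partial_t\rho+\operatorname{div}(\rho b)=0$ with $\|b\|_{L^2(\rho)}$ integrable in time. In that case $|\dot\rho|\le\|b\|_{L^2(\rho)}$ for a.e. $t$, with equality for a suitable $b$; see [1, Theorem 8.3.1] and [8].

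Let $\rho,\mu$ be positive Hölder continuous densities. By the periodic version [6] of Caffarelli's regularity theory, the optimal map $X=\mathrm{id}+z$ from $\rho$ to $\mu$ is $C^1$, $DX$ is symmetric positive definite, and $W_2^2(\rho,\mu)=\int\rho|z|^2$. The maps $X_\theta=\mathrm{id}+\theta z$, $\theta\in[0,1]$, are then diffeomorphisms of $\mathbb T^d$.

**Fisher information.** We set $F(\rho)=+\infty$ unless $\sqrt\rho\in H^1$. Then $F$ is convex and lower semi-continuous, so that $F(\eta_\varepsilon*\rho)\to F(\rho)$ for all $\rho\in\mathscr P$. Its slope is

$$|\partial F|(\rho):=\limsup_{\mu\to\rho}\frac{(F(\rho)-F(\mu))_+}{W_2(\rho,\mu)}$$

if $F(\rho)<+\infty$, and $+\infty$ otherwise. For smooth positive $\rho$ we use the notation

$$u=\sqrt\rho,\quad p=\nabla\log u,\quad s=|p|^2,\quad M=Dp,\quad V=\operatorname{tr}M+s,\quad \xi=\nabla V=\operatorname{div}M+2Mp.\tag{7}$$

One has

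$$\nabla u=up,\quad\Delta u=uV,\quad\nabla\Delta u=u(\xi+Vp),\quad\rho\xi=\operatorname{div}(\rho M)=\operatorname{div}(uD^2u-\nabla u\otimes\nabla u).\tag{8}$$

Moreover, for every $w\in H^1$,

$$\int|\nabla w|^2+Vw^2=\int|\nabla w-wp|^2\ge0,\quad\text{with equality for }w=u.\tag{9}$$

This is the dual representation of $F$ used in [3].

**Densities with vacuum.** For $\rho\in\mathscr P\cap W^{3,1}$ and $k=1,2,3$, put $q_k=D^k\rho/\rho$ on $\{\rho>0\}$ and $q_k=0$ elsewhere. With

$$\Theta:=|q_1|^6+|q_2|^3+|q_3|^2,$$

the functional in (4) is $G(\rho)=\int\rho\Theta$. We set $G=+\infty$ outside $W^{3,1}$.

The quantities $p,s,M,V,\xi$ are polynomials in $q=(q_1,q_2,q_3)$, and we use these polynomials to define them whenever $G(\rho)<+\infty$. They vanish on the vacuum, and

$$s^3+|M|^3+|V|^3+|\xi|^2\le C\Theta.$$

We also define

$$S(\rho):=\int\rho|\xi|^2\ \text{ if }G(\rho)<+\infty,\qquad S(\rho):=+\infty\ \text{ otherwise.}$$

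The functional $G$ is lower semi-continuous on $\mathscr P$. Indeed, a bound on $G$ bounds $\rho$ in $W^{3,1}$. For $r>1$, the functional $\int|m/\rho|^r\rho$ is jointly lower semi-continuous in the measures $(\rho,m)$, and it is finite only if $m\ll\rho$ [20, Proposition 5.18].

Quantities associated with $\rho^\varepsilon:=\eta_\varepsilon*\rho$ carry the superscript $\varepsilon$. For instance, $u^\varepsilon=\sqrt{\rho^\varepsilon}$.

**Lemma 2.1.** *Let $G(\rho)<+\infty$. Then $G(\rho^\varepsilon)\le G(\rho)$, and the following hold as $\varepsilon\to0$.*

*(a) Let $k\in\{1,2\}$, and let $\Phi(r,q)$ be continuous for $r>0$ with $|\Phi(r,q)|^k\le c\,r(1+\Theta(q))$ for some $c$. Then $\Phi(\rho^\varepsilon,q^\varepsilon)\to\Phi(\rho,q)\mathbf 1_{\{\rho>0\}}$ in $L^k$.*

*(b) If $b\in L^2(\rho)$, then $\eta_\varepsilon*(\rho b)/u^\varepsilon$ has norm at most $\|ub\|$ and converges to $ub$ in $L^2$.*

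*(c) $u^\varepsilon\to u$ in $H^3$, $\|D^3u\|^2\le CG(\rho)$, and (8) holds.*

**Proof.** Jensen's inequality gives $\rho^\varepsilon\Theta^\varepsilon\le\eta_\varepsilon*(\rho\Theta)$. Hence $|\Phi(\rho^\varepsilon,q^\varepsilon)|^k$ is dominated by $c\,\eta_\varepsilon*(\rho+\rho\Theta)$. This majorant converges in $L^1$ to a function that vanishes on $\{\rho=0\}$. On $\{\rho>0\}$ we have $(\rho^\varepsilon,q^\varepsilon)\to(\rho,q)$ a.e., and (a) follows by generalized dominated convergence.

The proof of (b) is the same, with the majorant $\eta_\varepsilon*(\rho|b|^2)$. For (c), apply (a) with $k=2$ to the derivatives of $u^\varepsilon$ of order at most three. □

**JKO step.** Let $F_\tau(\rho)$ be the minimum of $F+W_2^2(\cdot,\rho)/(2\tau)$. By [3, Theorem 3.1], for every $\rho\in\mathscr P$ and $\tau>0$ the minimizer $J_\tau\rho$ is unique, strictly positive, and in $W^{3,r}$ for all $r<\infty$. Moreover, its function $V$ equals $\phi/\tau$, where $\phi$ is a Kantorovich potential from $J_\tau\rho$ to $\rho$. Since $W_2^2(\rho,J_\tau\rho)=\int|\nabla\phi|^2J_\tau\rho$, this gives

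$$G(J_\tau\rho)<+\infty,\qquad S(J_\tau\rho)=\tau^{-2}W_2^2(\rho,J_\tau\rho).\tag{10}$$

If $F(\rho)<+\infty$, then by [1, Theorem 3.1.4 and Lemma 3.1.5],

$$F(\rho)-F_\tau(\rho)=\int_0^\tau\frac{W_2^2(\rho,J_r\rho)}{2r^2}\,dr,\qquad\limsup_{\tau\to0}\frac{F(\rho)-F_\tau(\rho)}\tau=\frac12|\partial F|^2(\rho).\tag{11}$$

## 3. The slope of the Fisher information

The aim of this section is the following result.

**Theorem 3.1.** *On $\mathscr P$ one has $|\partial F|^2=S$. This functional is lower semi-continuous and satisfies (4). If $|\partial F|(\rho)<+\infty$, then (5) holds for every $\mu\in\mathscr P$.*

### 3.1. A third order estimate

We view $\Delta\log u+|\nabla\log u|^2=V$ as a viscous Hamilton-Jacobi equation and use the integral form of Bernstein's method, in the spirit of [15].

**Lemma 3.2.** *One has $C^{-1}G\le S\le CG$, and $S$ is lower semi-continuous.*

**Proof.** The upper bound is clear. By Lemma 2.1, it suffices to prove the lower bound for smooth positive $\rho$.

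Let $h=1$ or, for later use, $h=\min(s,K)$ with $K>0$. As a function of $s$, it satisfies $0\le sh'\le h$. Since $D(hsp)=hsM+2(hs)'\,p\otimes Mp$ and $\operatorname{div}(\rho M)=\rho\xi$,

$$\int\rho hs|M|^2\le\int\rho M:D(hsp)=-\int\rho hs\,p\cdot\xi\le\Big(\int\rho hs^3\Big)^{1/2}\Big(\int\rho h|\xi|^2\Big)^{1/2}.$$

Expanding $\int\operatorname{div}(\rho hs^2p)=0$ gives $2\int\rho hs^3\le(\sqrt d+6)\int\rho hs^2|M|$, hence $\int\rho hs^3\le C\int\rho hs|M|^2$. Together, these yield

$$\int\rho h\,(s^3+s|M|^2)\le C\int\rho h|\xi|^2.\tag{12}$$

Take $h=1$. By (8) and (12), $\|D^3u\|^2=\|\nabla\Delta u\|^2\le CS$. Since $|D^3u/u-DM|\le C(|p||M|+|p|^3)$, we also get $\int\rho|DM|^2\le CS$. Finally,

$$\int\rho|M|^3=-\int p\cdot\operatorname{div}(\rho|M|M)\le C\int\rho|p||M|\big(|DM|+|p||M|\big)\le CS.$$

As $\Theta\le C(s^3+|M|^3+|DM|^2)$, this proves $G\le CS$.

Now let $\rho_n\to\rho$ with $S(\rho_n)$ bounded. Then $G(\rho)<+\infty$, and $u_n$ is bounded in $H^3$, so $u_n\to u$ in $H^2$. By (8), $\rho_n\xi_n\to\rho\xi$ in distributions. Any weak $L^2$ cluster point $\zeta$ of $u_n\xi_n$ therefore satisfies $u\zeta=\rho\xi$, so that $S(\rho)\le\|\zeta\|^2$. This gives lower semi-continuity. □

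### 3.2. Compression along geodesics

In this paragraph, $\rho,\mu\in\mathscr P$ are positive and $C^1$, and $X,z,X_\theta$ are as in Section 2. We set

$$W:=W_2(\rho,\mu),\qquad\Lambda:=\|\nabla\log\rho\|_{L^6(\rho)}+\|\nabla\log\mu\|_{L^6(\mu)}.$$

The next lemma is related to interpolation inequalities between $W_2$ and gradient norms, such as those in [5]. Its constants do not depend on upper or lower bounds for the densities.

**Lemma 3.3.** *There is a Borel set $\mathcal A\subset\mathbb T^d$ such that*

$$(X_\theta)_\#(\rho\mathbf 1_{\mathcal A})\le32\rho\ \text{ for all }\theta\in[0,1],\qquad\rho(\mathcal A^c)+\mu(\{\mu\ge8\rho\})\le C(W\Lambda)^{3/2}.$$

**Proof.** Let $j=\det DX=\rho/(\mu\circ X)$. As in [18], concavity of $\log\det$ gives $\det DX_\theta\ge j^\theta\ge\min(1,j)$. Thus the density of $(X_\theta)_\#\rho$ at $X_\theta(x)$ is at most $\max\{\rho(x),\mu(X(x))\}$.

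We shall use the following consequence of the inequalities of Hölder and Jensen. If $(E_\theta)$ is a measurable family of sets with $(X_\theta)_\#(\rho\mathbf 1_{E_\theta})\le\sigma$ for all $\theta$, and if $g\ge0$, then

$$\int\rho\Big(|z|\int_0^1\mathbf 1_{E_\theta}\,g\circ X_\theta\,d\theta\Big)^{3/2}\le W^{3/2}\Big(\int g^6\sigma\Big)^{1/4}.\tag{13}$$

First take

$$E_\theta=\{j\ge1/16,\ \rho\circ X_\theta\ge\rho/2\},\qquad\mathcal A=\bigcap_\theta E_\theta.$$

The density bound above shows that $\sigma=32\rho$ is admissible, which proves the first claim.

Let $x\in\{j\ge1/16\}\setminus\mathcal A$. There is a first $\theta_0$ with $\rho(X_{\theta_0}(x))=\rho(x)/2$, and $x\in E_\theta$ for $\theta\le\theta_0$. So for $g=|\nabla\log\rho|$, the bracket on the left of (13) is at least $\log2$ at $x$. It follows that

$$\rho(\{j\ge1/16\}\setminus\mathcal A)\le C(W\Lambda)^{3/2}.$$

Next we argue from the other end of the geodesic, with

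$$E'_\theta=\{j\le1,\ \mu\circ X_\theta\ge(\mu\circ X)/2\},\qquad\mathcal A'=\bigcap_\theta E'_\theta.$$

Now $\sigma=2\mu$ is admissible. Taking $g=|\nabla\log\mu|$ and the last crossing time instead of the first, we get $\rho(\{j\le1\}\setminus\mathcal A')\le C(W\Lambda)^{3/2}$.

Let $\mathcal N$ be the union of the two exceptional sets. Its complement is contained in $\mathcal A\cup\mathcal A'$, so

$$\rho(\mathcal N)\le C(W\Lambda)^{3/2},\qquad(X_\theta)_\#(\rho\mathbf 1_{\mathcal N^c})\le32(\rho+\mu).$$

If $x\notin\mathcal A\cup\mathcal N$, then $j(x)<1/16$ and $x\in\mathcal A'$, so $\mu(x)\ge\mu(X(x))/2>8\rho(x)$. It only remains to estimate $\mu(\{\mu\ge8\rho\})$.

Let $f$ be a fixed smooth function of $\log(\mu/\rho)$ with values in $[0,1]$, equal to $0$ where $\mu\le4\rho$ and to $1$ where $\mu\ge8\rho$. The two densities are comparable where $\nabla f\ne0$, so $\int|\nabla f|^6(\rho+\mu)\le C\Lambda^6$. We apply (13) with $E_\theta=\mathcal N^c$ and $g=|\nabla f|$:

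$$\begin{aligned}\int f^{3/2}\mu=\int(f\circ X)^{3/2}\rho&\le\rho(\mathcal N)+\sqrt2\int_{\mathcal N^c}|f\circ X-f|^{3/2}\rho+\sqrt2\int f^{3/2}\rho\\&\le C(W\Lambda)^{3/2}+\frac{\sqrt2}4\int f^{3/2}\mu.\end{aligned}$$

Absorbing the last term completes the proof. □

**Proposition 3.4.** *Assume in addition that $\rho$ is smooth, and let $u,\xi,\Theta$ refer to $\rho$. For every smooth vector field $Z$ and every $K\ge0$,*

$$\begin{aligned}F(\rho)-F(\mu)\le W\Big[&\|uZ\|+W\operatorname{Lip}(Z)+C\|u(\xi-Z)\|\\&+CK\Lambda^{3/2}W^{1/2}+C\Lambda\|(\Theta^{1/3}-K)_+\|_{L^3(\rho)}\Big].\end{aligned}\tag{14}$$

**Proof.** Put $\mu'=\min(\mu,32\rho)$ and $\mu''=X_\#(\rho\mathbf 1_{\mathcal A})$. By Lemma 3.3, $\mu''\le\mu'$ and $\int(\mu'-\mu'')\le\rho(\mathcal A^c)$. By (9), $F(\rho)=-\int V\rho$ and

$$-\int V\mu'\le\int|\nabla\sqrt{\mu'}|^2\le F(\mu)+32\int_{\{\mu>32\rho\}}\rho s.$$

Since $|V|+s\le C\Theta^{1/3}$, we deduce

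$$F(\rho)-F(\mu)\le\int_{\mathcal A}\rho\,(V\circ X-V)+C\int\Theta^{1/3}\sigma,\tag{15}$$

where $\sigma=\mu'-\mu''+\rho\mathbf 1_{\mathcal A^c}+\rho\mathbf 1_{\{\mu>32\rho\}}$.

We have $0\le\sigma\le34\rho$ and $\int\sigma\le C(W\Lambda)^{3/2}$. By Hölder's inequality,

$$\int\Theta^{1/3}\sigma\le K\int\sigma+C\|(\Theta^{1/3}-K)_+\|_{L^3(\rho)}\Big(\int\sigma\Big)^{2/3},$$

which gives the last two terms of (14).

The first integral in (15) equals $\int_0^1\int_{\mathcal A}\rho\,z\cdot\xi\circ X_\theta\,d\theta$. Split

$$\xi\circ X_\theta=Z+(Z\circ X_\theta-Z)+(\xi-Z)\circ X_\theta.$$

The Cauchy-Schwarz inequality and the bound $(X_\theta)_\#(\rho\mathbf 1_{\mathcal A})\le32\rho$ give the first three terms of (14). □

### 3.3. Proof of Theorem 3.1

In view of Lemma 3.2, it remains to prove $|\partial F|^2=S$ and (5).

**Step 1. Lower bound on the slope.** We may assume $F(\rho)<+\infty$. By (10) and (11),

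$$|\partial F|^2(\rho)=\limsup_{\tau\to0}\frac1\tau\int_0^\tau S(J_r\rho)\,dr.$$

Since $J_r\rho\to\rho$ as $r\to0$ and $S$ is lower semi-continuous, $|\partial F|^2(\rho)\ge S(\rho)$.

**Step 2. Stability of one JKO step.** Let $g:=G(\rho)^{1/6}<+\infty$. We apply Proposition 3.4 to $\rho^\varepsilon$ and $\mu=J_\tau\rho^\varepsilon$. Put $a=W/\tau$. By (10) and Lemma 3.2, $G(\mu)\le Ca^2$, so that $\Lambda\le g+Ca^{1/3}$.

Minimality of $\mu$ gives $aW/2\le F(\rho^\varepsilon)-F(\mu)$. Thus (14) with $Z=0$ and $K=0$ yields $a\le C(g^3+g^2a^{1/3})$. By Young's inequality $a\le Cg^3$, and so

$$W\le C\tau g^3,\qquad\Lambda\le Cg.\tag{16}$$

**Step 3. Conclusion.** Use (16) to bound the bracket in (14), now with arbitrary $Z$ and $K$, and call the result $B^\varepsilon$. Then

$$F(\rho^\varepsilon)-F_\tau(\rho^\varepsilon)\le WB^\varepsilon-\frac{W^2}{2\tau}\le\frac\tau2(B^\varepsilon)^2.$$

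We let $\varepsilon\to0$ by Lemma 2.1. For every $\nu\in\mathscr P$ and $\tau>0$, we obtain

$$F(\rho)-F(\nu)\le\frac{W_2^2(\rho,\nu)}{2\tau}+\frac\tau2B^2,\tag{17}$$

where

$$B=\|uZ\|+C\|u(\xi-Z)\|+Cg\|(\Theta^{1/3}-K)_+\|_{L^3(\rho)}+Cg^3\big(\tau\operatorname{Lip}(Z)+\sqrt\tau K\big).$$

For $Z=0$ and $K=0$ we have $B\le Cg^3\le C|\partial F|(\rho)$, by Lemma 3.2 and Step 1. Optimizing (17) in $\tau$ gives (5).

Finally, let $L>S(\rho)^{1/2}$. Choose $Z$ close to $\xi$ in $L^2(\rho)$ and $K$ large, so that $B\le L$ for all small $\tau$. For $\nu\ne\rho$ close to $\rho$, the choice $\tau=W_2(\rho,\nu)/L$ in (17) gives $F(\rho)-F(\nu)\le LW_2(\rho,\nu)$. Hence $|\partial F|^2(\rho)\le S(\rho)$. □

**Remark 3.5.** The condition $G(\rho)<+\infty$ in the definition of $S$ cannot be dropped. The density $2\cos^2(\pi x_1)$, which up to normalization is the first test case of [3], is a stationary weak solution of (1) [12], and $\xi=0$ on its positivity set. But $G=+\infty$ for this density, so its slope is infinite.

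## 4. Energy identity, uniqueness and convergence of the scheme

Given $\rho_0$ and the iterates (2), set $\rho_\tau(0)=\rho_0$ and $\rho_\tau(t)=\rho_k$ for $t\in((k-1)\tau,k\tau]$. The associated field $\xi_\tau$ is the gradient of the Kantorovich potential of the $k$-th step, divided by $\tau$.

**Theorem 4.1.** *Let $\rho_0\in\mathscr P$ with $F(\rho_0)<+\infty$.*

*(i) There is exactly one curve of maximal slope starting from $\rho_0$. It is also the only weakly continuous curve starting from $\rho_0$ such that*

$$G(\rho(\cdot))\in L^1_{\rm loc}([0,\infty)),\qquad\partial_t\rho+\operatorname{div}(\rho\xi)=0\ \text{ in distributions.}\tag{18}$$

*(ii) For all $t\ge0$,*

$$F(\rho(t))+\int_0^t\int\rho|\xi|^2=F(\rho_0).\tag{19}$$

*(iii) For every $T>0$, as $\tau\to0$, $\sqrt{\rho_\tau}\to\sqrt\rho$ in $H^1$ uniformly on $[0,T]$, and $\sqrt{\rho_\tau}\,\xi_\tau\to\sqrt\rho\,\xi$ in $L^2((0,T)\times\mathbb T^d)$.*

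### 4.1. The chain rule

**Proposition 4.2.** *Let $\rho:[0,T]\to\mathscr P$ be a weakly continuous solution of $\partial_t\rho+\operatorname{div}(\rho b)=0$. Assume that $(1+|\partial F|(\rho))\|b\|_{L^2(\rho)}\in L^1(0,T)$ and that $F(\rho(t))$ is finite for some $t$. Then $F(\rho(\cdot))$ is absolutely continuous and*

$$\frac d{dt}F(\rho)=-\int\rho\,\xi\cdot b\quad\text{for a.e. }t,$$

*the right-hand side being zero when $b=0$ in $L^2(\rho)$. In particular, $|\partial F|$ is a strong upper gradient in the sense of [1].*

**Proof.** The curve $\rho^\varepsilon$ is bounded below by a positive constant and is absolutely continuous with values in $C^3$. Therefore

$$\frac d{dt}F(\rho^\varepsilon)=-\int V^\varepsilon\partial_t\rho^\varepsilon=-\int u^\varepsilon\xi^\varepsilon\cdot\frac{\eta_\varepsilon*(\rho b)}{u^\varepsilon}.$$

At a.e. time, either $b=0$ or $G(\rho)<+\infty$. In the second case, Lemma 2.1 shows that the right-hand side converges to $-\int\rho\,\xi\cdot b$ and is bounded by $CG(\rho)^{1/2}\|b\|_{L^2(\rho)}$. This bound is integrable by (4). We integrate in time and let $\varepsilon\to0$. □

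### 4.2. The equation for the square root

The bound on $G$ does not by itself make $(\Delta u)^2/u$ integrable. We obtain this from a weighted estimate. For pure powers $\omega$, such estimates are due to Jüngel and Matthes [12]. Here the exponent has to vary slowly.

**Lemma 4.3.** *There is $\delta=\delta(d)\in(0,1)$ with the following property. Let $\omega=\omega(u)$ be smooth and positive on $(0,\infty)$. Assume that $a:=u\omega'/\omega$ satisfies $1\le a\le2$ and $|ua'|\le\delta$. Then, for smooth positive $\rho$,*

$$\int\omega\,(|M|^2+s^2)\le C\mathcal D,\qquad\mathcal D:=-\int\omega\,p\cdot\xi.\tag{20}$$

**Proof.** Put $P=\int\omega|M|^2$, $m=p\cdot Mp$ and $Y=\operatorname{tr}M+as$. Since $\nabla\omega=a\omega p$, an integration by parts gives

$$\mathcal D=P-\int(2-a)\omega m.\tag{21}$$

Direct differentiation gives

$$\operatorname{div}(\omega sp)=\omega(Ys+2m),\qquad\operatorname{div}\big(\omega(Yp-Mp)\big)=\omega\big(Y^2-|M|^2+am+ua's^2\big).\tag{22}$$

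Integrating the first identity and using $a\ge1$, we find $\int\omega s^2\le CP$.

Let $\vartheta=(2-a)/a\in[0,1]$ and $R=\int\vartheta\omega Y^2$. Multiply the second identity in (22) by $\vartheta$ and integrate. As $|\nabla\vartheta|\le2\delta|p|$,

$$\int(2-a)\omega m\le\int\vartheta\omega|M|^2-R+C\delta P.$$

By (21), this implies $R\le\mathcal D+C\delta P$.

Now multiply the first identity in (22) by $2-a$ and integrate. Since $0\le2-a\le2\sqrt\vartheta$,

$$\int(2-a)\omega m\le C\sqrt{RP}+C\delta P\le\tfrac12P+CR+C\delta P.$$

With (21), we get $P\le C\mathcal D+(\frac12+C\delta)P$. The claim follows for small $\delta$. □

**Proposition 4.4.** *Let $\rho$ be a weakly continuous curve satisfying (18), with $F(\rho(0))<+\infty$. Then $u\in C([0,\infty);H^1)$, $uV^2\in L^1((0,\infty)\times\mathbb T^d)$, and*

$$2\partial_tu+\Delta^2u=uV^2\quad\text{in distributions.}\tag{23}$$

*If $\tilde\rho$ is another such curve, then for $0\le t_0\le t_1$,*

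$$\|u(t_1)-\tilde u(t_1)\|^2+\int_{t_0}^{t_1}\int u\tilde u\,(V-\tilde V)^2\le\|u(t_0)-\tilde u(t_0)\|^2.\tag{24}$$

**Proof.** By Proposition 4.2, $F(\rho(\cdot))$ is continuous. Together with weak continuity, this gives $u\in C([0,\infty);H^1)$.

Let $\psi\in C^\infty(\mathbb T^d)$. Let $\beta\in C([0,\infty))\cap C^2((0,\infty))$ have at most linear growth, with $r\beta''(r)$ bounded. If $\psi$ is not constant, assume also that $\beta'$ is bounded. Then, in integrated form,

$$\frac d{dt}\int\beta(\rho)\psi=\int\rho\,\xi\cdot\big(2\rho\beta''(\rho)\psi p+\beta'(\rho)\nabla\psi\big).\tag{25}$$

To see this, differentiate $\int\beta(\rho^\varepsilon)\psi$. The result is the scalar product of $\eta_\varepsilon*(\rho\xi)/u^\varepsilon$ with $u^\varepsilon(2\rho^\varepsilon\beta''(\rho^\varepsilon)\psi p^\varepsilon+\beta'(\rho^\varepsilon)\nabla\psi)$. Both factors converge in $L^2$ by Lemma 2.1, and the product is bounded by a multiple of $1+G(\rho)$.

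**Step 1. Integrability.** For $\kappa>0$, the weight $\omega_\kappa=u^2(u^\delta+\kappa^\delta)^{-1/\delta}$ has $a=2-u^\delta/(u^\delta+\kappa^\delta)$, so Lemma 4.3 applies to it. Since $\omega_\kappa\le\rho/\kappa$, Lemma 2.1 extends (20) to all densities with $G(\rho)<+\infty$.

Define $\beta$ by $2r^2\beta''(r)=-\omega_\kappa(\sqrt r)$, $\beta'(\infty)=0$ and $\beta(0)=0$. Since $\omega_\kappa\le u$, we have $0\le\beta(r)\le2\sqrt r$. With $\psi=1$, (25) gives $\int_0^T\mathcal D\,dt\le2$ for every $T$. As $\kappa\downarrow0$, $\omega_\kappa\uparrow u$, whence

$$\int_0^\infty\int u\,(|M|^2+s^2)\le C.\tag{26}$$

**Step 2. The equation.** Take $\beta(r)=2\sqrt{r+\kappa^2}$ and put $\chi=u/\sqrt{\rho+\kappa^2}$. The right-hand side of (25) becomes

$$\int u\chi\,\xi\cdot\nabla\psi-\int u\chi^3\psi\,p\cdot\xi.$$

For smooth positive densities, $\xi=\nabla V$ and $\nabla\chi=\chi(1-\chi^2)p$, so that

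$$-\int u\chi^3\psi\,p\cdot\xi=\int u\chi^3\big(\psi V^2+Vp\cdot\nabla\psi+3(1-\chi^2)\psi Vs\big).$$

Since $u\chi\le\rho/\kappa$, this identity too extends to $G(\rho)<+\infty$. As $\kappa\to0$, $\chi\to1$ on $\{u>0\}$. By (26) and dominated convergence,

$$2\frac d{dt}\int u\psi=\int u(\xi+Vp)\cdot\nabla\psi+\int uV^2\psi.$$

In view of (8), this is (23).

**Step 3. Contraction.** We use the convexity of $(\Delta u)^2/u$, as in [17]. Put $w=\eta_\varepsilon*u>0$ and $\tilde w=\eta_\varepsilon*\tilde u>0$. By the Cauchy-Schwarz inequality, $(\Delta w)^2\le w\;\eta_\varepsilon*(uV^2)$. Hence (23) gives $2\partial_tw+\Delta^2w\ge(\Delta w)^2/w$, and likewise for $\tilde w$. Consequently

$$2\frac d{dt}\int w\tilde w\ge\int w\tilde w\Big(\frac{\Delta w}w-\frac{\Delta\tilde w}{\tilde w}\Big)^2.$$

Integrate in time and apply Fatou's lemma on $\{u\tilde u>0\}$. Since $\|u-\tilde u\|^2=2-2\int u\tilde u$, we obtain (24). □

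### 4.3. Proof of Theorem 4.1

**Step 1. Energy identity and uniqueness.** Let $\rho$ satisfy (3), and choose a velocity $b$ with $\|b\|_{L^2(\rho)}=|\dot\rho|$. By Theorem 3.1 and Proposition 4.2, (3) reads $\int_0^t\int\rho|b-\xi|^2\le0$. So (18) holds.

Conversely, (18) implies $|\dot\rho|^2\le S(\rho)$. Proposition 4.2 then gives (19), and (3) follows. Uniqueness is a consequence of (24).

**Step 2. Existence.** The space $\mathscr P$ is compact, $F\ge0$ is lower semi-continuous, and its slope is a lower semi-continuous strong upper gradient. Under these assumptions, [1, Proposition 2.2.3 and Theorem 2.3.3] show that every sequence $\tau\to0$ has a subsequence along which:

- $\rho_\tau(t)\to\rho(t)$ for all $t$, where $\rho$ is a curve of maximal slope starting from $\rho_0$;
- $F(\rho_\tau(t))\to F(\rho(t))$ for all $t$;
- the piecewise constant speeds $W_2(\rho_k,\rho_{k-1})/\tau$ converge to $|\dot\rho|$ in $L^2(0,T)$.

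By uniqueness, no extraction is needed.

**Step 3. Strong convergence.** The functions $F(\rho_\tau(\cdot))$ are monotone and have a continuous limit, so they converge uniformly on $[0,T]$. The convergence in $W_2$ is uniform as well, because

$$W_2^2(\rho_\tau(t),\rho_\tau(t'))\le2F(\rho_0)(|t-t'|+\tau).$$

Thus, if $t_\tau\to t$, then $u_\tau(t_\tau)\to u(t)$ weakly in $H^1$ and with convergence of norms. This proves the first part of (iii).

By (10) and Step 2, the space-time $L^2$ norm of $u_\tau\xi_\tau$ converges to $(\int_0^T|\dot\rho|^2)^{1/2}$, which is at most the norm of $u\xi$. In particular $u_\tau$ is bounded in $L^2(0,T;H^3)$, so it converges in $L^2(0,T;H^2)$. As in Lemma 3.2, every weak cluster point of $u_\tau\xi_\tau$ equals $u\xi$ on $\{u>0\}$. Comparing norms, it vanishes elsewhere and the convergence is strong. □

## 5. The regularizing effect

**Theorem 5.1.** *Let $\rho$ be a curve of maximal slope. Then $u=\sqrt\rho$ is locally Lipschitz from $(0,\infty)$ to $L^2$, with $\|\partial_tu(t)\|\le C/t$ for a.e. $t$. For every $t>0$,*

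$$F(\rho(t))\le Ct^{-1/2},\qquad|\partial F|^2(\rho(t))\le Ct^{-3/2},\qquad\|D^4u(t)\|^2+\int\rho\,(V^4+s^4)(t)\le Ct^{-2}.\tag{27}$$

*Moreover, $F(\rho(\cdot))$ is $C^1$ on $(0,\infty)$, with derivative $-|\partial F|^2(\rho(\cdot))$.*

### 5.1. A fourth order estimate

**Lemma 5.2.** *Let $G(\rho)<+\infty$, and assume that $\operatorname{div}(\rho\xi)=uf$ with $f\in L^2$. Then*

$$S(\rho)\le C\|f\|^{3/2},\qquad\int\rho\,(V^4+s^4)\le C\|f\|^2.$$

**Proof.** We have $|\eta_\varepsilon*(uf)|^2\le\rho^\varepsilon\,\eta_\varepsilon*f^2$. Hence, for every Lipschitz function $\psi$,

$$\int\rho^\varepsilon\xi^\varepsilon\cdot\nabla\psi\le\|f\|\,\|u^\varepsilon\psi\|+r_\varepsilon\|u^\varepsilon\nabla\psi\|,\tag{28}$$

where $r_\varepsilon=\|u^\varepsilon\xi^\varepsilon-\eta_\varepsilon*(\rho\xi)/u^\varepsilon\|\to0$ by Lemma 2.1. The choice $\psi=V^\varepsilon$ gives, in the limit, $S\le\|f\|\|uV\|\le C\|f\|S^{1/3}$. This is the first claim.

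For the second claim we work with $\rho^\varepsilon$ and drop the superscript. Fix $K>0$, put $y=|V|$, $y_K=\min(y,K)$, $s_K=\min(s,K)$, and define

$$A=\int\rho y_K|\xi|^2,\quad B=\int\rho s_K|\xi|^2,\quad N=\int\rho y^3y_K,\quad Q=\int\rho s_K(s^3+s|M|^2).$$

By (12), $Q\le CB$. Both test functions used below satisfy $\|u\nabla\psi\|\le CKG^{1/2}$, so the last term of (28) is $o(1)$ as $\varepsilon\to0$.

The choice $\psi=Vy_K$ gives

$$A\le\|f\|N^{1/2}+o(1).\tag{29}$$

Next, for $\lambda\in(0,1)$, choose $\psi=s_K\max(-\lambda s,\min(V,\lambda s))$. Then $\|u\psi\|\le\lambda Q^{1/2}$ and

$$\big|\nabla\psi-s_K\xi\mathbf 1_{\{y<\lambda s\}}\big|\le4\lambda s_K|p||M|\quad\text{a.e.}$$

On $\{y\ge\lambda s\}$ we have $s_K\le y_K/\lambda$. Therefore (28) gives

$$B\le A/\lambda+\lambda\|f\|Q^{1/2}+4\lambda(BQ)^{1/2}+o(1).$$

Taking $\lambda$ small, depending only on $d$, we obtain

$$Q\le C(A+\|f\|^2)+o(1).\tag{30}$$

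Finally, multiply $\rho V=\operatorname{div}(\rho p)-\rho s$ by $Vyy_K$ and integrate:

$$N\le3\int\rho|p|\,yy_K|\xi|+\int\rho sy^2y_K\le\frac32A+\frac52\int\rho sy^2y_K.$$

Distinguishing the cases $y\ge5s$ and $y<5s$, we see that $sy^2y_K\le\frac15y^3y_K+125s^3s_K$. Hence $N\le C(A+Q)$.

Together with (29) and (30), this gives $N+Q\le C\|f\|^2+o(1)$. We let $\varepsilon\to0$ and then $K\to\infty$. □

### 5.2. Proof of Theorem 5.1

**Step 1. Decay of the energy.** By Jensen's inequality and (12), $F^3=(\int\rho s)^3\le CS$. With (19), this gives $F(\rho(t))\le Ct^{-1/2}$ and $\int_t^\infty S\le Ct^{-1/2}$. Since $\|\Delta u\|^2=\int\rho V^2\le CS^{2/3}$, Hölder's inequality yields

$$\int_T^{3T}\|\Delta u(t)\|^2\,dt\le C\quad\text{for all }T>0.\tag{31}$$

**Step 2. Lipschitz continuity in time.** Set

$$e(t,r)=\|u(t+r)-u(t)\|,\qquad D(t,r)=\int u(t)u(t+r)\big(V(t+r)-V(t)\big)^2.$$

Apply (24) to $\rho$ and its time shift. It shows that $e(\cdot,r)$ is nonincreasing and that $\int_{t_0}^\infty D(t,r)\,dt\le e(t_0,r)^2$.

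Let $t$ be such that $G(\rho(t))<+\infty$. Test (23) on $(t,t+h)$ with $\eta_\varepsilon*u(t)$, and use Fatou's lemma for the term $uV^2$. Since $e(t,h)^2=-2\int(u(t+h)-u(t))u(t)$, we get

$$e(t,h)^2\le\int_0^h\int u(t)u(t+r)\,V(t+r)\big(V(t)-V(t+r)\big)\,dr.$$

For real numbers one has $x(y-x)\le|x-y|\sqrt{|xy|}$, because the left-hand side is positive only if $|x|<|y|$. Therefore

$$e(t,h)^2\le\int_0^hD(t,r)^{1/2}\big(\|\Delta u(t)\|\,\|\Delta u(t+r)\|\big)^{1/2}\,dr.$$

Let $T\le t_0<t_1\le2T$ and $h\le T$. Integrating over $t\in(t_0,t_1)$ and using (31), we find

$$(t_1-t_0)\,e(t_1,h)^2\le C\int_0^he(t_0,r)\,dr.$$

The numbers $e_n=\sup_{r\le h}e((1+2^{-n})T,r)$, which are at most $\sqrt2$, thus satisfy

$$e_n^2\le C2^{n+1}\frac hT\,e_{n+1}.$$

Iterating,

$$e_0\le\prod_{n\ge1}\Big(C2^n\frac hT\Big)^{2^{-n}}=4C\frac hT.$$

Hence $u$ is locally Lipschitz on $(0,\infty)$ and $\|\partial_tu(t)\|\le C/t$ a.e.

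**Step 3. Space regularity.** For a.e. $t$, Lemma 5.2 applies with $f=-2\partial_tu(t)$. By (23),

$$\|D^4u\|=\|\Delta^2u\|\le\|uV^2\|+2\|\partial_tu\|.$$

This proves (27) for a.e. $t$.

As $u$ is continuous in $L^2$, the $H^4$ bound holds for all $t>0$, and $u\in C((0,\infty);H^3)$. If $t_n\to t>0$, then along a subsequence $p(t_n)\to p(t)$ and $V(t_n)\to V(t)$ a.e. on $\{u(t)>0\}$. The lower semi-continuity of $S$ and Fatou's lemma now give (27) for every $t>0$.

By (27) and Hölder's inequality, for every Borel set $E$,

$$\int_E\rho V^2s\le Ct^{-3/2}\Big(\int_E\rho\Big)^{1/4}.$$

Since $\rho$ is continuous in $L^1$, Vitali's theorem shows that $uVp$ is continuous in $L^2$ on $(0,\infty)$. So is $u\xi=\nabla\Delta u-uVp$. Thus $S(\rho(\cdot))$ is continuous, and the last assertion follows from (19). □

**Remark 5.3.** The flow extends to every probability density $\rho_0\in L^1$. By (24), the square roots of the flows starting from $\eta_\varepsilon*\rho_0$ converge in $L^2$, uniformly in time. By (27) and (8), the limit satisfies (18) on each $[t_0,\infty)$, $t_0>0$. By (24) again, it is the only curve with this property that tends to $\rho_0$ in $L^1$. Theorem 5.1 holds for it without change.

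**Remark 5.4.** By the Sobolev embedding, $\rho(t)$ is continuous for every $t>0$ if $d\le7$, and of class $C^2$ if $d\le3$. The bound on $\int\rho s^4$ is a bound for $\nabla\rho^{1/8}$ in $L^8$. For $d\le7$, Morrey's inequality therefore shows that at any zero $x_0$ of $\rho(t)$,

$$\rho(t,x)\le Ct^{-2}\operatorname{dist}(x,x_0)^{8-d}.$$

On the circle, a zero at positive time must thus have order at least seven. Whether such zeros occur, a question going back to [2], is not decided here.
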